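# How Unstable Can the Agents Be? A Fourth-Root Law for Weighted Age of Information based Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ linear agents whose controllers are updated by a base station over a reliable downlink carrying at most $R=\alpha N$ packets per slot. The weighted age of information (WAoI) policy of Aggarwal, Zaman, Bastopcu and Başar generates requests by randomized age thresholds and resolves overloads by a uniform lottery. Its analysis assumes that every system matrix satisfies $\|A\|_F^2<1/(1-\alpha)$. We determine how much instability this policy actually tolerates when the thresholds meet the average rate constraint with equality.

For identical thresholds, we find the critical spectral radius in closed form for every $N$ and $R$. For arbitrary populations, we show that the cost is finite whenever every system matrix has spectral radius $\rho(A)$ with $\rho(A)^2<\alpha\sqrt R/(1+\alpha)$. Next, we take finitely many types with fixed proportions and thresholds, at least one of which is randomized. We prove that the critical spectral radius is asymptotic to $\kappa^{-1/2}R^{1/4}$, where $\kappa$ is a weighted persistence rate of an explicit Gaussian process. In the same regime, for any fixed plants, the optimality gap is $\Theta(1/\sqrt N)$, and no other rule for resolving overloads improves this order.

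## I. Introduction

When many feedback loops share a wireless link, some requests for fresh state information must be turned down. For an unstable plant, the estimation error grows geometrically during a run of consecutive refusals. The expected cost is therefore governed by long runs, however rare, and a scheduler can have a small average delay and an infinite cost.

This issue arises in the large population game of Aggarwal, Zaman, Bastopcu and Başar [1]. There, a base station (BS) minimizes the WAoI of $N$ agents while serving at most $R=\alpha N$ of them per slot. It computes age thresholds that are optimal under an average rate constraint. Whenever more than $R$ agents are due, it serves $R$ of them chosen uniformly at random. The scheduling guarantee, the closed-loop stability result and the $\epsilon$-Nash theorem of [1] all rely on its Assumption 2, which requires

$$\|A(\theta)\|_F^2\,(1-\alpha)<1\quad\text{for every type }\theta. \tag{1}$$

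Remark 2 of [1] interprets (1) as a trade-off between instability and bandwidth.

In this paper, we ask where the stability boundary of this policy really lies. Condition (1) charges a waiting agent the refusal probability $1-\alpha$ in every slot. But the agents that win the lottery stop competing for a while, so an overload can persist only if it is continually renewed by the coins used to randomize the thresholds. We show that each further refusal in a long run has probability of order $N^{-1/2}$. The tolerable spectral radius is thus finite, but it grows like $N^{1/4}$ at a fixed bandwidth ratio.

**Related Literature:** Random truncation of a relaxed policy was used for age minimization by Tang et al. [3], and was carried over to exponentially growing costs in [1]. Condition (1) has the form of the classical condition for estimation under independent packet losses [4]. Conditions for the existence of a stabilizing schedule over fading channels are given in [5]. In our setting the channel is reliable, and all losses are produced by the policy.

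The closest later work is [2]. It removes (1) on reliable channels by changing the policy: the lottery is replaced by maximum-age tie-breaking, which keeps the ages bounded. It does not determine the stability region of the lottery. For finite-state restless bandits, asymptotic optimality is known for priority policies under a global attractor condition [6], [7], and for specially designed policies under unichain and aperiodicity conditions [8]. These results do not cover the policy of [1], whose costs are unbounded and whose nonrandomized types are periodic.

We borrow ideas from two other areas. In queueing theory, square-root backlogs at critical load go back to Halfin and Whitt [9], and waiting-time tails under random order of service were studied by Flatto [10]. Our use of entropy is inspired by Bramson's Lyapunov function for proportional-sharing fluid networks [11]. In the theory of persistence exponents, the eigenvalue viewpoint appears in [12], and continuity under shifts of a Gaussian process is studied in [13]. We prove the versions needed here.

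**Contribution:** Throughout, the thresholds meet the average rate constraint with equality, and stability means finite WAoI from every initial age vector.

- For identical thresholds, we give a closed-form necessary and sufficient stability condition for all $N$ and $R$ (Theorem 1).
- For any number of types and any thresholds, we show that $\rho(A(\theta))^2<\alpha\sqrt R/(1+\alpha)$ for all $\theta$ suffices for stability (Theorem 2).
- For finitely many types with nondegenerate randomization (Assumption 1), we prove that the optimality gap is $\Theta(1/\sqrt N)$ for arbitrary fixed plants (Theorem 3). This removes (1) from the upper bound of [1] and shows that its order is exact.
- Under the same assumption, we prove the fourth-root law and identify its constant (Theorem 4). This is our main result.

**Organization:** Section II states the model. Section III treats finite populations. Section IV establishes an entropy inequality for the backlog and deduces the optimality gap. Section V proves the fourth-root law. Section VI gives numerical values, and Section VII concludes.

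**Notations:** We write $x^+=\max(x,0)$, and $\rho(\cdot)$ for the spectral radius. Relative entropy is denoted by $\mathrm{KL}$, and its binary version by $\mathrm{kl}$; terms with zero weight are zero. A sequence $x[1],x[2],\dots$ is identified with the formal series $\sum_{k\ge1}x[k]z^k$, so that multiplication by a power series is causal filtering. A rational filter is *stable* if it has no pole in $|z|\le1$. The positive constants $c,C$ may change from line to line and do not depend on $N$, the horizon or the initial ages. The constant $C_N$ may also depend on $N$.

## II. System Model and Problem Formulation

### A. Agents and Scheduling Cost

There are $N_\theta\ge 1$ agents of each type $\theta\in\Theta$, and $N$ in total. An agent $i$ of type $\theta$ evolves as

$$X^i[k+1]=A(\theta)X^i[k]+B(\theta)U^i[k]+W^i[k],$$

where the noises are independent and centered, with covariance $K_W(\theta)>0$. The BS serves at most $R$ agents per slot, where $1\le R<N$, and we put $\alpha=R/N$.

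The age $\Delta^i[k]$ equals $0$ if agent $i$ is served in slot $k$, and $\Delta^i[k-1]+1$ otherwise. The initial ages $\Delta^i[0]$ are arbitrary. Under an age-based policy, the mean-square estimation error at age $\Delta$ is [1, Lemma 1]

$$h_\theta(\Delta)=\sum_{l=0}^{\Delta-1}\big\|A(\theta)^lK_W(\theta)^{1/2}\big\|_F^2 .$$

With $g_\theta(\Delta)=\Delta h_\theta(\Delta)$, the WAoI of a policy is

$$J^S=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{k=1}^T\sum_{i=1}^N g_{\theta_i}(\Delta^i[k]).$$

We denote its infimum under the bandwidth limit by $J^*$.

### B. The Hard-Bandwidth Policy

A cycle of $t$ slots between services costs $\Phi_\theta(t)=\sum_{\Delta<t}g_\theta(\Delta)$. For a multiplier $\lambda>0$, let

$$\nu_\theta=\min_{t\ge1}\frac{\Phi_\theta(t)+\lambda}{t}. \tag{2}$$

Since $\Phi_\theta$ is strictly convex, the minimum is attained at one integer $m_\theta$ or at two integers $m_\theta,m_\theta+1$. The relaxed policy of [1] uses a cycle of length $m_\theta+1$ with probability $s_\theta\in[0,1)$, and of length $m_\theta$ otherwise. Here $s_\theta=0$ unless both lengths are minimizers. With $\mu_\theta=m_\theta+s_\theta$, the parameters are chosen so that

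$$\sum_\theta N_\theta/\mu_\theta=R. \tag{3}$$

The resulting relaxed cost is $J_{\rm rel}=(\sum_\theta N_\theta\nu_\theta-\lambda R)/N$.

**Definition 1** (Policy $\gamma$). In slot $k$, an agent $i$ of type $\theta$ acts as follows.

- If $\Delta^i[k-1]<m_\theta-1$, it is silent.
- If $\Delta^i[k-1]=m_\theta-1$, it tosses an independent coin. It *defers* with probability $s_\theta$ and requests service otherwise.
- If $\Delta^i[k-1]\ge m_\theta$, it requests service.

If there are at most $R$ requests, all are served. Otherwise a uniformly random set of $R$ requesters is served, and the rest are *blocked*.

**Remark 1.** Two conventions should be made explicit. First, the thresholds act on the actual ages, so a blocked agent retries in the next slot, as in the geometric penalty used in [1]. Second, the coin bias is fixed by (3), as the optimality proof of [1, Proposition 4] requires. The weight displayed in [1] is the corresponding time-sharing weight. Using that number as a per-cycle probability would leave part of the bandwidth unused.

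**Problem 1.** Given thresholds satisfying (3), find all system matrices for which $\gamma$ is *stabilizing*, meaning that $J^S(\gamma)<\infty$ for every initial age vector.

Only Theorem 3 uses the optimality of the thresholds. Treating thresholds as given loses nothing: rescaling $K_W(\theta)$ rescales $\Phi_\theta$, so any thresholds are optimal for any system matrices at suitable noise levels.

Sections IV and V use the following regime.

**Assumption 1.** The set $\Theta$ and the integers $m_\theta$ are fixed, (3) holds, and $N_\theta=N\mathbb P(\theta)+O(1)$ with $\mathbb P(\theta)>0$. Each type is either *deterministic*, with $s_\theta=\bar s_\theta=0$, or *randomized*, with $s_\theta=\bar s_\theta+O(1/N)$ for a fixed $\bar s_\theta\in(0,1)$. At least one type, denoted by $\star$, is randomized.

This is the generic situation in [1]. For fixed plants, the limiting relaxed rate is a step function of $\lambda$. Unless the bandwidth ratio is one of its countably many values, the ratio lies strictly inside a jump. The multiplier is then the same for all large $N$, and Assumption 1 holds.

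### C. Counting Processes

Let $\Omega_\theta[k]$, $S_\theta[k]$, $Q_\theta[k]$ and $\ell_\theta[k]$ count the type-$\theta$ agents that request, are served, are blocked and defer in slot $k$, respectively. Dropping the subscript denotes the sum over types. The idle capacity is $I[k]=R-S[k]$.

For $0\le j<m_\theta$, let $S_\theta[-j]$ count the agents of initial age $j$. Older agents are regarded as blocked in slot $0$, and $\ell_\theta[0]=0$. Given the past, $\ell_\theta[k]$ is binomial with parameters $S_\theta[k-m_\theta]$ and $s_\theta$. Counting agents gives

$$N_\theta=Q_\theta[k]+\ell_\theta[k]+\sum_{j=0}^{m_\theta-1}S_\theta[k-j]. \tag{4}$$

We use two facts from Hoeffding [14]. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. Also, if $Y$ counts the successes in $n$ draws with success fraction $p$, with or without replacement, then

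$$\Pr\big(n\,\mathrm{kl}(Y/n,p)>t\big)\le2e^{-t}. \tag{5}$$

## III. Finite Population Stability Analysis

### A. The Starvation Rate

Tag an agent of type $\theta$ whose initial age is at least $m_\theta$. Let $u_\theta(T)$ be the probability that it is blocked in all of the slots $1,\dots,T$, maximized over the initial ages of the others.

The *reduced system* consists of the other $N-1$ agents, run under $\gamma$ with the same $R$. When $\Omega[k]$ of them request service, the tagged agent is blocked with probability

$$\varphi[k]=\frac{(\Omega[k]+1-R)^+}{\Omega[k]+1}.$$

Conditionally on this, the served set is a uniform $R$-subset of the other requesters, exactly as in the reduced system. Hence

$$u_\theta(T)=\max\ \mathbb E\prod_{k=1}^T\varphi[k], \tag{6}$$

where the expectation refers to the reduced system and the maximum is over its initial ages. The product vanishes unless $I[1]=\dots=I[T]=0$.

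**Lemma 1.** The limit $r_\theta=\lim_{T\to\infty}u_\theta(T)^{1/T}$ exists and is at most $1-\alpha$. The policy $\gamma$ is stabilizing if and only if

$$\rho(A(\theta))^2\,r_\theta<1\quad\text{for all }\theta .$$

*Proof.* The ages in the reduced system, each truncated at its type's $m_\theta$, form a finite Markov chain. By (6), $u_\theta(T)=\|\mathcal K^T\mathbf 1\|_\infty$ for a nonnegative matrix $\mathcal K$, so $r_\theta=\rho(\mathcal K)$. Since $\varphi[k]\le1-R/N$, we have $r_\theta\le1-\alpha$.

An agent with $\Delta^i[k]\ge\Delta^i[0]+m_\theta+j$ had age at least $m_\theta$ in slot $k-j\geq 0$ and has been blocked ever since. Therefore

$$\Pr\big(\Delta^i[k]\ge\Delta^i[0]+m_\theta+j\big)\le u_\theta(j). \tag{7}$$

The exponential growth rate of $g_\theta$ is $\max\{1,\rho(A(\theta))^2\}$. Thus the stated condition makes $\sup_k\mathbb E\,g_\theta(\Delta^i[k])$ finite.

Conversely, suppose that $\rho(A(\theta))^2r_\theta\ge1$. Start from a state at which a nonnegative Perron eigenvector of $\mathcal K$ is largest. From this state, the tagged agent is blocked through slot $k$ with probability at least $r_\theta^k$. Its expected cost in slot $k$ is then at least

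$$g_\theta(k)r_\theta^k\ge\lambda_{\min}(K_W(\theta))\,k\,\rho(A(\theta))^{2k-2}r_\theta^k ,$$

which tends to infinity. $\square$

We call $r_\theta^{-1/2}$ the *critical spectral radius* of type $\theta$. Condition (1) uses only the estimate $r_\theta\le1-\alpha$.

### B. Identical Thresholds

If all agents have the same parameters $(m,s)$, then (3) forces $m=\lfloor N/R\rfloor$ and $s=n_0/R$, where $n_0=N-mR$. In particular, the thresholds of a homogeneous population do not depend on its plant.

**Theorem 1.** Suppose that all agents have the same parameters $(m,s)$ and that (3) holds. Then every $r_\theta$ equals

$$r=\sum_{j=0}^{n_0-1}\binom Rj s^j(1-s)^{R-j}\,\frac{n_0-j}{R+n_0-j}\ \le\ \frac12\sqrt{\frac{s(1-s)}R}. \tag{8}$$

If $R\to\infty$ and $s\to\bar s\in(0,1)$, the critical spectral radius is asymptotic to $\big(2\pi R/(\bar s(1-\bar s))\big)^{1/4}$.

*Proof.* If $S[k-1]=\dots=S[k-m]=R$ in the reduced system, then (4) gives

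$$\Omega[k]+1=R+n_0-\ell[k],\qquad \ell[k]\sim\mathrm{Bin}(R,s).$$

The conditional mean of $\varphi[k]$ is then $r$. This applies whenever $k>m$ and $\varphi[1]\cdots\varphi[k-1]\ne0$, so $u_\theta(T)\le r^{T-m}$ for $T>m$.

If $n_0\ge1$, place $R$ untagged agents at each of the ages $0,\dots,m-1$, and all remaining agents at age $m$. The same computation then applies from slot $1$ and gives $u_\theta(T)\ge r^T$. If $n_0=0$, then $r=0$. In both cases $r_\theta=r$.

Let $\ell\sim\mathrm{Bin}(R,s)$. Since $\mathbb E\ell=n_0$, we have $r\le\mathbb E|n_0-\ell|/(2R)$, which yields the inequality in (8). The central limit theorem and uniform integrability give $\sqrt R\,r\to\sqrt{\bar s(1-\bar s)/(2\pi)}$. $\square$

### C. Arbitrary Populations

With unequal thresholds, the backlog has memory. We first bound it by accounting for the throughput that blocked agents forgo. Let $m_{\max}=\max_\theta m_\theta$.

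**Lemma 2.** Suppose that (3) holds. For $\beta>0$ and $\beta'=1-e^{-\beta}$,

$$u_\theta(T)\le e^{\beta N+\beta^2(N+RT)/8}\left[\frac{N+R+Nm_{\max}/T}{R^2}\cdot\frac{e^{\beta'-1}}{\beta'}\right]^T. \tag{9}$$

*Proof.* We work in the reduced system and index the parameters by agents. At the end of a slot, give agent $i$ the potential $1-\Delta^i/\mu_i$ if $\Delta^i<m_i$, the potential $1/\mu_i$ if it has just deferred, and the potential $0$ if it has just been blocked. Let $V[k]$ be the total potential, and put

$$\tilde Q[k]=\sum_{i\text{ blocked in }k}\frac1{\mu_i},\qquad D[k]=\sum_{i\text{ tossing in }k}\frac{s_i-\mathbb I\{i\text{ defers}\}}{\mu_i}.$$

Checking each kind of transition gives

$$V[k]-V[k-1]=S[k]-\sum_i\frac1{\mu_i}+\tilde Q[k-1]-D[k].$$

We have $\sum_i1/\mu_i\le R$, $V[0]\ge0$ and $V[T]+\tilde Q[T]\le N$. Hence, on the event $S[1]=\dots=S[T]=R$,

$$1\le\exp\Big(\beta N+\beta\sum_{k=1}^T\big(D[k]-\tilde Q[k]\big)\Big). \tag{10}$$

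Let $f[k]\le1$ be the average of $1/\mu_i$ over the requesters, and let $\Sigma[k]$ be the sum of $\mu_i$ over the served agents. On the same event, Cauchy–Schwarz gives $f[k]\Omega[k]\ge R^2/\Sigma[k]$, and so

$$\varphi[k]\le(1+f[k]Q[k])\,\Sigma[k]/R^2 .$$

Services of agent $i$ are at least $m_i$ slots apart, and $\mu_i\le m_i+1$. Thus $\sum_{k\le T}\Sigma[k]\le N(T+m_{\max})+RT$, and the AM–GM inequality gives

$$\prod_{k\le T}\Sigma[k]\le(N+R+Nm_{\max}/T)^T.$$

Given the requesters, the blocked agents are sampled without replacement. Since $e^{-\beta x}\le1-\beta'x$ on $[0,1]$, the conditional mean of $(1+f[k]Q[k])e^{-\beta\tilde Q[k]}$ is at most

$$(1+f[k]Q[k])\,e^{-\beta'f[k]Q[k]}\le e^{\beta'-1}/\beta' .$$

If $n[k]$ coins are tossed in slot $k$, Hoeffding's lemma shows that $e^{\beta D[k]-\beta^2n[k]/8}$ has conditional mean at most $1$ given the past. Moreover, $\sum_{k\le T}n[k]\le N+RT$. Multiplying the product in (6) by (10) and conditioning successively proves (9). $\square$

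**Theorem 2.** For any population satisfying (3),

$$r_\theta\le\frac{1+\alpha}{\alpha\sqrt R}\quad\text{for all }\theta.$$

Consequently, $\gamma$ is stabilizing if $\rho(A(\theta))^2<\alpha\sqrt R/(1+\alpha)$ for all $\theta$.

*Proof.* If $R<16$, the bound exceeds $1/(4\alpha)\ge1-\alpha$, and Lemma 1 applies. Otherwise take $\beta=2/\sqrt R$, so that $1/\sqrt R\le\beta'\le1/2$. Taking $T$th roots in (9) and letting $T\to\infty$ gives $r_\theta\le(N+R)/R^{3/2}$. $\square$

Under Assumption 1, the choice $\beta=\min\{T/N,1/\sqrt R\}$ in (9) also gives

$$u_\theta(T)\le\Big(\frac CT+\frac C{\sqrt N}\Big)^T\quad\text{for all }T\ge1. \tag{11}$$

## IV. Backlog Analysis and the Optimality Gap

Assumption 1 is in force from now on. Subsections A and B apply to both the full and the reduced system, with $N_\theta$ denoting the count in the system considered.

### A. An Entropy Inequality

Truncation makes the requests of different agents dependent, and deterministic types could in principle remain synchronized. The next lemma controls these effects along every sample path.

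Let $\hat\Omega[k]$, $\hat S[k]$ and $\hat Q[k]$ be the type distributions of the requesting, served and blocked agents. Define

$$\Gamma^{c}[k]=\sum_{\theta\text{ randomized}}S_\theta[k-m_\theta]\;\mathrm{kl}\Big(\frac{\ell_\theta[k]}{S_\theta[k-m_\theta]},s_\theta\Big)$$

and, with all quantities evaluated in slot $k$,

$$\Gamma^{l}[k]=\sum_\theta\Omega_\theta\,\mathrm{kl}\Big(\frac{Q_\theta}{\Omega_\theta},\frac Q\Omega\Big)=Q\,\mathrm{KL}(\hat Q\|\hat\Omega)+S\,\mathrm{KL}(\hat S\|\hat\Omega). \tag{12}$$

These measure how atypical the coins and the lottery are. Put $\Gamma[k]=1+\Gamma^c[k]+\Gamma^l[k]$. By (5) and Hölder's inequality,

$$\mathbb E\big[e^{c\Gamma[k]}\mid\text{past}\big]\le C. \tag{13}$$

**Lemma 3.** On every sample path,

$$\sum_{k=1}^T\left[\frac{(Q[k]-Q[k-1])^2}{2N}+Q[k-1]\,\mathrm{KL}\big(\hat Q[k-1]\,\|\,\hat\Omega[k]\big)\right]\le\sum_{k=1}^T\Gamma[k]+C_N. \tag{14}$$

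*Proof.* The number of new requests of type $\theta$ is

$$a_\theta[k]=(S_\theta[k-m_\theta]-\ell_\theta[k])+\ell_\theta[k-1],$$

and $Q_\theta[k-1]+a_\theta[k]=\Omega_\theta[k]=S_\theta[k]+Q_\theta[k]$.

For $x,x'\ge0$ and $0<s<1$, we have

$$x\ln\frac x{1-s}+x'\ln\frac{x'}s=(x+x')\Big[\ln(x+x')+\mathrm{kl}\Big(\frac{x'}{x+x'},s\Big)\Big].$$

For a randomized type, apply this identity to the two summands of $a_\theta[k]$ and drop the kl term. Apply it again to the split of $S_\theta[k-m_\theta]$ by the coins. After summing over $k$, the two left sides agree up to boundary terms. For a deterministic type, $a_\theta[k]=S_\theta[k-m_\theta]$. Therefore

$$\sum_{k,\theta}\big(a_\theta[k]\ln a_\theta[k]-S_\theta[k]\ln S_\theta[k]\big)\le\sum_k\Gamma^c[k]+C_N. \tag{15}$$

For counts $(x_\theta)$ with total $x$, write $F(x)=\sum_\theta x_\theta\ln(x_\theta/x)$. Then

$$F(S[k])+F(Q[k])-F(\Omega[k])=\Gamma^l[k],$$

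$$F(Q[k-1])+F(a[k])-F(\Omega[k])\ge Q[k-1]\,\mathrm{KL}(\hat Q[k-1]\|\hat\Omega[k]).$$

Subtracting, summing over $k$ and using (15), we obtain

$$\sum_k\Big[a[k]\ln a[k]-S[k]\ln S[k]+Q[k-1]\,\mathrm{KL}(\hat Q[k-1]\|\hat\Omega[k])\Big]\le\sum_k\Gamma[k]+C_N .$$

Since $a[k]-S[k]=Q[k]-Q[k-1]$ telescopes, we may replace $x\ln x$ here by $\psi(x)=x\ln(x/R)-x$. As $\psi''\ge1/N$ on $(0,N]$, for $S[k]>0$ we have

$$\psi(a[k])-\psi(S[k])\ge\ln\frac{S[k]}R\,\big(Q[k]-Q[k-1]\big)+\frac{(Q[k]-Q[k-1])^2}{2N}.$$

The first term on the right is nonnegative, because $S[k]<R$ implies $Q[k]=0$. If $S[k]=0$, then $a[k]=Q[k]=Q[k-1]=0$. This proves (14). $\square$

### B. Linear Form of the Conservation Law

Put $\bar\mu_\theta=m_\theta+\bar s_\theta$. Let $w_\theta=\lim N_\theta/(\mu_\theta R)$ be the bandwidth share of type $\theta$, so that $\sum_\theta w_\theta=1$. Define

$$G_\theta(z)=1+z+\dots+z^{m_\theta-1}+\bar s_\theta z^{m_\theta},\qquad G=\prod_\theta G_\theta,\qquad M_\theta=G/G_\theta .$$

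These polynomials have nonnegative coefficients and constant term $1$.

Choose real numbers $n_\theta=w_\theta R+O(1)$ that sum to $R$, with $n_\theta=N_\theta/m_\theta$ for deterministic types. Let

$$y_\theta[k]=S_\theta[k]-n_\theta,\qquad \xi_\theta[k]=\bar s_\theta S_\theta[k-m_\theta]-\ell_\theta[k]+N_\theta-\bar\mu_\theta n_\theta .$$

For deterministic types, $\xi_\theta=0$. For randomized types, $\xi_\theta[k]$ differs by $O(1)$ from the martingale difference $\xi^\circ_\theta[k]=s_\theta S_\theta[k-m_\theta]-\ell_\theta[k]$. Pinsker's inequality gives

$$\xi_\theta[k]^2\le CN\,\Gamma[k]. \tag{16}$$

In series notation, (4) and the definition of $I$ become

$$G_\theta y_\theta=\xi_\theta+b_\theta-Q_\theta,\qquad\sum_\theta y_\theta=-I. \tag{17}$$

Here $b_\theta$ is a polynomial of degree at most $m_\theta$ that records the initial state. Its coefficients are bounded by $\sum_{j<m_\theta}|y_\theta[-j]|$. Multiplying by $M_\theta$ and summing over types gives, for $k>d_0:=\sum_\theta m_\theta$,

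$$\sum_\theta(M_\theta Q_\theta)[k]=(GI)[k]+\sum_\theta(M_\theta\xi_\theta)[k]. \tag{18}$$

**Lemma 4.** On every sample path, $\sum_{k\le T}Q[k]^2\le CN\sum_{k\le T}\Gamma[k]+C_N$.

*Proof.* Let $k>d_0$. If $I$ vanishes on $[k-d_0,k]$, then (18) gives $Q[k]\le\sum_\theta(M_\theta\xi_\theta)[k]$. Otherwise $Q$ vanishes somewhere in this window, and $Q[k]\le\sum_{j<d_0}|Q[k-j]-Q[k-j-1]|$. Square these bounds, sum over $k$, and use (14) and (16). $\square$

### C. The Optimality Gap

**Theorem 3.** Fix arbitrary plants. Suppose that the thresholds satisfy Assumption 1 and are optimal in (2) for a fixed $\lambda>0$. Then, for all large $N$ and every initial age vector,

$$\frac c{\sqrt N}\le J^S(\gamma)-J^*\le J^S(\gamma)-J_{\rm rel}\le\frac C{\sqrt N}.$$

The lower bound remains true if the lottery is replaced by any causal rule for selecting $R$ of the requesters.

*Proof.* Let $E_\theta(t)=\Phi_\theta(t)+\lambda-\nu_\theta t\ge0$. Cut the slots $1,\dots,T$ of each agent into segments beginning at its service times. With a charge of $\lambda$ per service, a segment of length $t$ costs $\nu_\theta t+E_\theta(t)$. An initial stretch of length $t$ before the first service costs at least $\nu_\theta t-\lambda$. Using a bar for the expected average over slots $1,\dots,T$, we conclude that every feasible policy satisfies

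$$J^S-J_{\rm rel}\ge\frac\lambda N\liminf_{T\to\infty}\bar I. \tag{19}$$

In particular, $J^*\ge J_{\rm rel}$.

**Step 1: Upper bound.** By (13) and Lemma 4, $\bar Q\le C\sqrt N$ for large $T$. Then (16) and (18) give $\bar I\le C\sqrt N$.

A complete segment in which the agent is never blocked has $E_\theta(t)=0$. Given that a first block occurs in a segment, the expected value of $E_\theta$ for that segment is at most

$$\sum_{j\ge0}u_\theta(j)\big(\lambda+\Phi_\theta(m_\theta+2+j)\big).$$

Since $\Phi_\theta$ grows at most exponentially, (11) bounds this sum by a constant for all large $N$. The number of segments containing a block is at most $\sum_kQ[k]$. Initial stretches and unblocked final segments contribute an expected amount that is bounded in $T$. Hence

$$N\big(J^S(\gamma)-J_{\rm rel}\big)\le\limsup_{T\to\infty}(\lambda\bar I+C\bar Q)\le C\sqrt N .$$

**Step 2: Idle capacity.** Identity (18) holds for any selection rule. Put $Y[k]=\sum_\theta(M_\theta\xi_\theta^\circ)[k]$. Then $(GI)[k]\ge(-Y[k])^+-C$. As $Y[k]$ is centered,

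$$\mathbb E(-Y[k])^+=\tfrac12\mathbb E|Y[k]|\ge\tfrac14\mathbb E\big|Y[k]-\mathbb E[Y[k]\mid\text{past}]\big|\ge\tfrac14\mathbb E|\xi_\star^\circ[k]|.$$

The mean absolute deviation of $\mathrm{Bin}(n,s_\star)$ is at least $c\sqrt n\ge cn/\sqrt N$ for $n\le N$. Thus $G(1)\bar I\ge c\bar S_\star/\sqrt N-C$ for large $T$.

Taking expectations in (18) and (4) gives $\bar Q\le G(1)\bar I+C$ and $\mu_\star\bar S_\star\ge N_\star-\bar Q-C$. Together these inequalities imply $\bar I\ge c\sqrt N$. By (19), $J^S-J_{\rm rel}\ge c/\sqrt N$.

**Step 3: Comparison with $J^*$.** Round the numbers $N_\theta/\mu_\theta$ to integers $R_\theta$ that sum to $R$, and serve type $\theta$ cyclically, $R_\theta$ agents per slot. No capacity is idle. The cycle lengths are the floor and ceiling of $N_\theta/R_\theta=\mu_\theta+O(1/N)$, and this ratio is their mean. So all but a fraction $O(1/N)$ of the cycles have $E_\theta=0$, and $J^*-J_{\rm rel}=O(1/N)$. Combining this with Step 2 completes the proof. $\square$

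**Remark 2.** The lower bound covers maximum-age tie-breaking. The exponential rate stated in [2, Theorem 2] therefore cannot hold under Assumption 1, with coins tossed independently in each cycle and calibrated by (3).

**Remark 3.** In the consensus analysis of [1], condition (1) serves to bound the mean-square estimation error. Under Assumption 1, for any fixed plants and bounded initial ages, (7) and (11) bound this error uniformly in time and in all large $N$. Each closed loop is a stable linear system driven by this error, the noise and a bounded feedforward term. It is therefore uniformly mean-square bounded without (1).

## V. Large Population Stability Analysis

We now determine the limit of $\sqrt R\,r_\theta$. A central limit theorem over a fixed horizon does not suffice, because $r_\theta$ is defined by letting the horizon tend to infinity first. Throughout this section, the counts refer to the reduced system.

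### A. The Gaussian Backlog

Define

$$\Psi=\sum_\theta\frac{w_\theta}{G_\theta},\qquad P=\sum_\theta w_\theta M_\theta,\qquad H_\theta=\frac1{G_\theta\Psi}=\frac{M_\theta}P .$$

**Lemma 5.** Every $H_\theta$ is stable. For randomized types, $1/G_\theta$ is also stable.

*Proof.* We have $(1-z)G_\theta=1-f_\theta$, where $f_\theta(z)=(1-\bar s_\theta)z^{m_\theta}+\bar s_\theta z^{m_\theta+1}$. For $|z|<1$, we have $|f_\theta|<1$, and hence $\mathrm{Re}\,(1-f_\theta)^{-1}\ge1/2$. It follows that $|\Psi(z)|\ge|1-z|/2$. Since $\Psi(1)>0$, the filter $1/\Psi$ is stable.

For a randomized type, $f_\theta(z)=1$ with $|z|\le1$ forces $z=1$, and $G_\theta(1)\neq0$. So $G_\theta$ has no zero in the closed disk.

For a deterministic type, the zeros of $G_\theta$ are simple and are the $m_\theta$th roots of unity $z_0\ne1$. At $z=tz_0$ with $t\uparrow1$,

$$\mathrm{Re}\frac{\Psi(z)}{1-z}\ge\frac{w_\theta}{1-t^{m_\theta}}\to\infty .$$

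Thus $\Psi$ has a pole at $z_0$, which cancels the zero of $G_\theta$. $\square$

Let $\eta_\theta=Q_\theta-w_\theta Q$, so that $\sum_\theta\eta_\theta=0$. Dividing (17) by $G_\theta$ and summing gives

$$Q-I/\Psi=\sum_\theta H_\theta(\xi_\theta+b_\theta-\eta_\theta). \tag{20}$$

This suggests the following limit. Let $\omega_\theta[k]$, $k\ge1$, be independent standard normal variables, and put

$$\sigma_\theta^2=w_\theta\bar s_\theta(1-\bar s_\theta),\qquad q=\sum_\theta\sigma_\theta H_\theta\,\omega_\theta,\qquad\Xi_L=\mathbb E\prod_{k=1}^Lq[k]^+. \tag{21}$$

Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $\Xi_L^{1/L}$ as $L\to\infty$.

We record two tools. First, by Lemma 5, the $j$th coefficient of each $H_\theta$ is $O(\delta^j)$ for some $\delta\in(0,1)$. Put $x[t]=\sum_{k\le t}\delta^{t-k}\|\omega[k]\|$. The inputs up to time $t$ contribute at most $C\delta^jx[t]$ to $|q[t+j]|$, and

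$$\sum_{t\le T}x[t]^2\le C\sum_{t\le T}\|\omega[t]\|^2. \tag{22}$$

Second, given a sequence $v\ge0$, adding $\tilde v=Pv/\sigma_\star$ to $\omega_\star$ raises $q$ by $M_\star v\ge v$. We call $\tilde v$ the *lift* of $v$. On any initial interval, $\|\tilde v\|\le C\|v\|$.

**Lemma 6.** The following statements hold.

(i) $\Xi_L\ge c^L$ and $\mathbb E\prod_{k\le L}q[k]^2\le C^L$.

(ii) If $0<\varepsilon<1$ and $v\ge0$ is deterministic with $\sum_{k\le L}v[k]^2\le\varepsilon^2L$, then

$$\mathbb E\prod_{k\le L}(q[k]+v[k])^+\le\Xi_L^{1-\varepsilon}C^{\varepsilon L}.$$

(iii) For each $\kappa'\in(0,\kappa_+)$ there are $K,\varepsilon>0$ such that, for infinitely many $T$,

$$\mathbb E\prod_{k\le T}\Big(q[k]\,\mathbb I\{\|\omega[k]\|\le K,\ q[k]\ge\varepsilon\}\Big)\ge(\kappa')^T.$$

*Proof.* (i) The lift of a large constant sequence is bounded. With probability at least $c^L$, the noise stays within distance $1$ of this lift in each of the first $L$ slots, and then $q[k]\ge1$ throughout. The second bound follows from $\prod q[k]^2\le\exp(C\sum\|\omega[k]\|)$.

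(ii) Let $\Pi=\prod_{k\le L}q[k]^+$. Shifting the Gaussian measure by $\tilde v$ and applying Hölder's inequality bounds the left side by

$$\mathbb E\big[\Pi e^{\langle\tilde v,\omega_\star\rangle}\big]\le(\mathbb E\Pi)^{1-\varepsilon}(\mathbb E\Pi^2)^{\varepsilon/2}\big(\mathbb Ee^{2\langle\tilde v,\omega_\star\rangle/\varepsilon}\big)^{\varepsilon/2}.$$

Now use (i) and $\|\tilde v\|^2\le C\varepsilon^2L$.

(iii) By (i), Cauchy–Schwarz and the chi-square tail bound, there is a constant $K_0$ such that the event $\sum_{k\le L}\|\omega[k]\|^2\le K_0L$ carries at least half of $\Xi_L$. Fix a small $\varepsilon>0$. On this event, (22) provides a time $t\in[(1-\varepsilon)L,L]$ with $x[t]\le C/\sqrt\varepsilon$. Also, by Cauchy–Schwarz,

$$\prod_{t<k\le L}q[k]^+\le\exp\sum_{t<k\le L}|q[k]|\le e^{C\sqrt\varepsilon L}.$$

Hence there is a deterministic $t$ in this range for which

$$\mathbb E\Big[\prod_{k\le t}q[k];\ \mathcal B_0\Big]\ge\frac{\Xi_Le^{-C\sqrt\varepsilon L}}{2L}. \tag{23}$$

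Here $\mathcal B_0$ is the set of noise blocks of length $t$ with squared norm at most $K_0L$, with $x[t]\le C/\sqrt\varepsilon$, and with $q[1],\dots,q[t]>0$.

Let $v[j]=\varepsilon+\delta^j/\varepsilon$ and $\mathcal B=\mathcal B_0+\tilde v$. For large $L$, we have $\|\tilde v\|\le C\varepsilon\sqrt L$, and the shift changes $x[t]$ by at most $C$. On $\mathcal B_0$, the shift multiplies the Gaussian density by at least $e^{-C\varepsilon L}$. Thus $\mathcal B$ is bounded, $q>v$ on $\mathcal B$, and $\mathbb E[\prod_{k\le t}(q[k]-v[k]);\mathcal B]$ satisfies the bound (23) with a larger $C$.

Now concatenate blocks from $\mathcal B$. For small $\varepsilon$, earlier blocks change $q$ at position $j$ of a block by at most $C\delta^j/\sqrt\varepsilon\le v[j]-\varepsilon$. So $q\ge\varepsilon$ throughout. By independence of the blocks, for $T=nt$ and a suitable $K$, the expectation in (iii) is at least $\big(\Xi_Le^{-C\sqrt\varepsilon L}/(2L)\big)^n$. Choose $\varepsilon$ small, and then $L$ large along a sequence attaining $\kappa_+$. $\square$

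We couple the reduced system with $\omega$ by taking $\ell_\theta[k]$ to be the quantile of $\mathrm{Bin}(S_\theta[k-m_\theta],s_\theta)$ that corresponds to the normal value $-\omega_\theta[k]$. The lottery uses independent randomness. By the de Moivre–Laplace theorem,

$$\xi_\theta[k]/\sqrt R-\sigma_\theta\omega_\theta[k]\to0 \tag{24}$$

as $N\to\infty$ and $S_\theta[k-m_\theta]/R\to w_\theta$, uniformly for bounded $\omega_\theta[k]$.

### B. Upper Bound on the Starvation Rate

**Proposition 1.** For every type, $\limsup_{N\to\infty}\sqrt R\,r_\theta\le\kappa_-$.

*Proof.* We consider only paths with $I[1]=\dots=I[T]=0$, and we take $T$ so large that the terms $C_N$ are at most $T$. Put

$$\zeta[k]=\frac{Q[k]+1}{\sqrt R},\qquad\Gamma_T=\frac1T\sum_{k\le T}\big(\Gamma[k]+\|\omega[k]\|^2\big).$$

Then $\sqrt R\,\varphi[k]\le\zeta[k]$, and Lemma 4 gives $\sum_{k\le T}\zeta[k]^2\le CT\,\Gamma_T$. Fix a large $K$. Below, $o(1)$ refers to $N\to\infty$ with $K$ fixed, uniformly in the paths considered and in large $T$.

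**Step 1: Negligible paths.** By AM–GM, $\prod\zeta[k]\le(C\Gamma_T)^{T/2}$. By (13), $\mathbb Ee^{cT\Gamma_T}\le C^T$ for a small $c$. Hence the paths with $\Gamma_T>K$ contribute at most $(Ce^{-cK/2})^T$ to $\mathbb E\prod\sqrt R\,\varphi[k]$.

If $\Gamma_T\le K$ and $Q[k]<N^{1/4}$ in more than $T/\sqrt{\ln N}$ slots, then

$$\prod\zeta[k]\le\Big(e^{C\sqrt K}\,(CN^{-1/4})^{1/\sqrt{\ln N}}\Big)^T=o(1)^T.$$

We discard both kinds of paths.

**Step 2: The types are evenly spread.** Call a slot $k<T$ *regular* if

$$N^{1/4}\le Q[k]\le N^{5/8},\qquad\Gamma[k]\le N^{1/8},\qquad Q[k]\,\mathrm{KL}(\hat Q[k]\|\hat\Omega[k+1])\le N^{1/8}.$$

Call it *settled* if the slots $k-m_{\max},\dots,k$ are all regular. By Step 1 and Lemmas 3 and 4, all but $o(1)T$ slots are settled.

In a regular slot, (12) and Pinsker's inequality show that $\hat S[k]$, $\hat Q[k]$, $\hat\Omega[k]$ and $\hat\Omega[k+1]$ are within $O(N^{-1/16})$ of each other. In a settled slot, therefore, $S_\theta[k-j]=S_\theta[k]+O(N^{15/16})$ for $j\le m_\theta$. Equations (16) and (17) then force $y_\theta[k]=O(N^{15/16})$. Thus $\hat Q[k]$ and $\hat S[k-j]$, for $j\le m_{\max}$, all equal $w+O(N^{-1/16})$.

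In particular, $\|\eta[k]\|=o(1)Q[k]$ in settled slots, while $\|\eta[k]\|\le2Q[k]$ always. By Cauchy–Schwarz, $\sum_k\|\eta[k]\|=o(1)\sqrt R\,T$.

Next, (24) applies in settled slots with $\|\omega[k]\|\le K'$, for any fixed $K'$. The other slots form a fraction at most $o(1)+K/K'^2$. Bound their contribution by (16) and Cauchy–Schwarz, and let $K'\to\infty$ after $N\to\infty$. This gives

$$\sum_k\big|\xi_\theta[k]/\sqrt R-\sigma_\theta\omega_\theta[k]\big|=o(1)T.$$

The filters in (20) have summable coefficients, and the terms $b_\theta$ contribute at most $C_N$ in total. Hence

$$\sum_{k\le T}|\zeta[k]-q[k]|=o(1)\,T. \tag{25}$$

**Step 3: Independent blocks.** Fix a small $\varepsilon$, and then a large $L$. By (22), some residue class modulo $L$ satisfies $\sum x[t]^2\le CKT/L$, where the sum runs over $t\le T$ in that class. Consider the complete blocks $\{t+1,\dots,t+L\}$ with $t$ in this class.

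Call a block *good* if $x[t]^2\le CK/\varepsilon$ and $|\zeta-q|\le\varepsilon$ throughout it. By Markov's inequality and (25), the good blocks cover all but $2\varepsilon T$ slots once $N$ and $T$ are large. By Cauchy–Schwarz, the product of $\zeta[k]$ over the uncovered slots is at most $e^{C\sqrt{K\varepsilon}\,T}$.

In a good block,

$$\zeta[t+j]\le(q_t[j]+v[j])^+,\qquad v[j]=\varepsilon+C\sqrt{K/\varepsilon}\;\delta^j,$$

where $q_t$ is built as in (21) from the noise in that block alone. For large $L$, $\sum_{j\le L}v[j]^2\le4\varepsilon^2L$.

There are at most $L\,2^{T/L}$ choices for the residue class and the set of good blocks. For each fixed choice, the processes $q_t$ are independent, and Lemma 6(ii) applies to each of them. Summing over the choices and taking $T$th roots in (6) gives

$$\limsup_{N\to\infty}\sqrt R\,r_\theta\le\max\Big\{Ce^{-cK/2},\ \ 2^{1/L}e^{C\sqrt{K\varepsilon}}\max\big(\Xi_L^{1/L},\,\Xi_L^{(1-4\varepsilon)/L}\big)\Big\}.$$

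Let $L\to\infty$ along a sequence attaining $\kappa_-$, then let $\varepsilon\to0$, and finally let $K\to\infty$. $\square$

### C. Lower Bound on the Starvation Rate

The remaining difficulty is that $1/G_\theta$ is not stable for a deterministic type with $m_\theta\ge2$, so lottery errors can accumulate. We show that they can be kept small at a negligible cost in probability.

**Proposition 2.** For every type, $\liminf_{N\to\infty}\sqrt R\,r_\theta\ge\kappa_+$.

*Proof.* For each type, start with $S_\theta[-j]=\lfloor N_\theta/\mu_\theta\rfloor$ for $0\le j<m_\theta$, and give the remaining agents age $m_\theta$. The coefficients of $b_\theta$ are then $O(1)$.

Fix $\kappa'<\kappa_+$, and take $K,\varepsilon$ from Lemma 6(iii). Condition on a path $\omega$ with $\|\omega[k]\|\le K$ and $q[k]\ge\varepsilon$ for all $k\le T$. Only the lottery remains random. Constants may now depend on $K$ and $\varepsilon$, and all estimates are uniform in $\omega$ and $T$.

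Let $\Lambda$ be a common multiple of the $m_\theta$. Define $Z[k]=Z[k-\Lambda]+\eta[k]$, with $Z[k]=0$ for $k\le0$. Let $\mathcal T_k$ be the event that

$$\|\eta[j]\|\le N^{1/3}\quad\text{and}\quad\|Z[j]\|\le2\sqrt N\qquad\text{for all }j\le k.$$

**Step 1: The backlog follows $q$.** We claim that, for large $N$, on $\mathcal T_{k-1}$ we have

$$I[k]=0,\qquad|\xi_\theta[k]|\le(K+1)\sqrt R,\qquad Q[k]=\sqrt R\,(q[k]+o(1)). \tag{26}$$

Suppose that the first two statements hold before slot $k$. Through slot $k-1$, equations (17) and (20) give

$$y_\theta=\frac{\xi_\theta+b_\theta-\eta_\theta}{G_\theta}-w_\theta\sum_{\theta'}\frac{H_{\theta'}}{G_\theta}(\xi_{\theta'}+b_{\theta'}-\eta_{\theta'}).$$

The sequence $\xi_{\theta'}$ is nonzero only for randomized types. For these, $1/G_{\theta'}$ and $H_{\theta'}/G_\theta=H_\theta/G_{\theta'}$ are stable. Further, $(1-z^\Lambda)/G_\theta$ is stable for every type. So the terms in $\eta=(1-z^\Lambda)Z$ are stable filters applied to $Z$, and the terms in $b$ are bounded.

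It follows that $|y_\theta[j]|\le C\sqrt N$ for $j<k$, with $C$ independent of $k$. Hence (24) holds uniformly through slot $k$, which proves the bound on $\xi_\theta[k]$.

The $k$th coefficient of the left side of (20) is $Q[k]-I[k]$. On the right side, $\eta[k]$ cancels, because $H_\theta(0)=1$ and $\sum_\theta\eta_\theta[k]=0$. Therefore $Q[k]-I[k]=\sqrt R\,(q[k]+o(1))>0$, which proves (26).

By (4), we also have $\Omega_\theta[k]=w_\theta R+O(\sqrt N)$. On $\mathcal T_{k-1}$, the conditional mean of $\eta_\theta[k]$ is thus

$$Q[k]\big(\Omega_\theta[k]/\Omega[k]-w_\theta\big)=O(1),$$

and its conditional variance is $O(\sqrt N)$. By (5) and Pinsker's inequality, the event $\|\eta[k]\|>N^{1/3}$ has conditional probability at most $Ce^{-cN^{1/6}}$.

**Step 2: The probability of $\mathcal T_T$.** Define a modified law for the lottery counts as follows.

- If $\|Z[k-\Lambda]\|\le\sqrt N$, the slot is *free*. Condition the lottery on $\|\eta[k]\|\le N^{1/3}$.
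- Otherwise the slot is *forced*. Prescribe integers $Q_\theta[k]$ with sum $Q[k]$ such that $\eta[k]=-N^{1/4}Z[k-\Lambda]/\|Z[k-\Lambda]\|+O(1)$.

The prescription is feasible because the entries of $Z$ sum to zero, $Q[k]$ has order $\sqrt N$, and each $\Omega_\theta[k]$ has order $N$.

For a forced outcome, the bound $\mathrm{kl}(x,p)\le(x-p)^2/(p(1-p))$ gives $\Gamma^l[k]=O(1)$. By the standard entropy bounds on binomial coefficients, its probability under the original lottery is

$$\prod_\theta\binom{\Omega_\theta[k]}{Q_\theta[k]}\Big/\binom{\Omega[k]}{Q[k]}\ge(N+1)^{-|\Theta|}e^{-\Gamma^l[k]}\ge N^{-C}.$$

Under the modified law, $\mathcal T_T$ holds surely. The increment $\|Z[k]\|^2-\|Z[k-\Lambda]\|^2$ has conditional mean at most $C\sqrt N$ in a free slot, and is at most $-N^{3/4}/2$ in a forced slot. The sum of these increments is nonnegative. So the expected number of forced slots is at most $CN^{-1/4}T$.

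By the chain rule, the relative entropy of the modified law with respect to the original one is at most

$$CT\big(e^{-cN^{1/6}}+N^{-1/4}\ln N\big)=o(1)T.$$

Jensen's inequality now gives $\Pr(\mathcal T_T\mid\omega)\ge e^{-o(1)T}$.

**Step 3: Conclusion.** On $\mathcal T_T$, (26) and $q[k]\ge\varepsilon$ give $\sqrt R\,\varphi[k]=(1+o(1))\,q[k]$. Integrating over $\omega$ and using Lemma 6(iii), we get

$$R^{T/2}u_\theta(T)\ge\big(e^{-o(1)}\kappa'\big)^T$$

for infinitely many $T$. Hence $\liminf_N\sqrt R\,r_\theta\ge\kappa'$. Let $\kappa'\uparrow\kappa_+$. $\square$

### D. The Fourth-Root Law

**Theorem 4.** Suppose that Assumption 1 holds, and let $q$ be the Gaussian process in (21). Then the limit

$$\kappa=\lim_{L\to\infty}\Big(\mathbb E\prod_{k=1}^Lq[k]^+\Big)^{1/L}$$

exists and satisfies

$$0<\kappa\le\frac{\big(\sum_\theta\sigma_\theta^2/\bar\mu_\theta^2\big)^{1/2}}{\sqrt e\,\sum_\theta w_\theta/\bar\mu_\theta}. \tag{27}$$

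Moreover, $\sqrt R\,r_\theta\to\kappa$ for every type. The critical spectral radius of every type is therefore

$$(1+o(1))\,\kappa^{-1/2}\,(\alpha N)^{1/4}.$$

*Proof.* Propositions 1 and 2 give

$$\kappa_+\le\liminf_N\sqrt R\,r_\theta\le\limsup_N\sqrt R\,r_\theta\le\kappa_- ,$$

so all four quantities are equal. Positivity follows from Lemma 6(i).

For the upper bound in (27), note that $L^{-1}\mathrm{Var}\big(\sum_{k\le L}q[k]\big)$ tends to $\varsigma^2=\sum_\theta\sigma_\theta^2H_\theta(1)^2$. The inequality $x^+\le\varsigma e^{x/\varsigma-1}$ then gives $\kappa\le\varsigma/\sqrt e$. Finally, $H_\theta(1)=1/(\bar\mu_\theta\Psi(1))$. $\square$

**Remark 4.** The leading term is the same for all types, including those that never toss a coin. For a single type, $H_\theta=1$ and $\kappa=\sigma_\theta/\sqrt{2\pi}$, in agreement with Theorem 1. With several thresholds, $q$ is in general a correlated autoregressive moving-average process, and we do not have a closed form for $\kappa$.

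## VI. Numerical Illustration

The difference from (1) is visible in very small systems. For three identical agents and $R=2$, formula (8) gives $r=1/12$. The critical spectral radius is $\sqrt{12}$, twice the bound $\sqrt3$ in (1).

The table considers a homogeneous population with $N=800$ and the bandwidth ratios simulated in [1]. Its entries are evaluations of the formulas in Theorem 1.

| $\alpha$ | $s$ | Bound on the Frobenius norm in (1) | Lower bound on the critical radius from (8) | Asymptotic formula |
|---|---|---|---|---|
| 0.25 | 0 | 1.15 | $\infty$ | not applicable |
| 0.45 | 2/9 | 1.35 | 9.55 | 10.7 |
| 0.65 | 7/13 | 1.69 | 9.56 | 10.7 |
| 0.85 | 3/17 | 2.58 | 11.69 | 13.1 |

At $\alpha=0.25$, no randomization is needed, and the policy is stabilizing for every system matrix. At the three larger bandwidths, the critical radius is finite. The stability region of this policy is thus not monotone in the bandwidth.

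## VII. Conclusion

We have determined the stability region of the hard-bandwidth WAoI policy of [1] on a reliable downlink, with thresholds that meet the rate constraint exactly. The region has a closed form for identical thresholds. For finitely many types with nondegenerate randomization, its boundary grows as the fourth root of the population, with a constant given by a Gaussian persistence problem. In that regime, any fixed plants are accommodated once the population is large, and the optimality gap has exact order $1/\sqrt N$. Open directions include computing $\kappa$ for unequal thresholds, and describing the crossover to erasure-limited stability when the erasure probability is of order $1/\sqrt N$.
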